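# FILTERED NOISE CAN CLIMB: UPPER AND LOWER BOUNDS ON THE FINAL LOSS OF LSSCA UNDER FULL PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LSSCA reduces privacy noise in federated learning by preserving a random rank-$r$ subspace of each update in $\mathbb R^d$ and multiplying the remainder by $q\in(0,1)$. Its guarantee concerns the gradient at a random iterate, whereas the model it evaluates is the final one. We bound how far the final loss can exceed the initial loss. We assume smooth losses, inactive clipping, full participation, exact local gradients, a fixed noise scale, and stepsizes proportional to $T^{-1/2}$, and let the number of rounds $T$ grow in fixed dimension. Without a filter, the expected increase is $O(T^{-1/2}\log T)$. With the filter, the worst-case expected increase stays positive. In natural units, it lies asymptotically between a universal multiple of $q(1-q)^2\min\{r,d-r\}$ and $(1-\sqrt q)^2\,qr(d-r)/(r+q(d-r))$. These bounds agree up to a universal constant when $q\ge1/2$ or $r\ge d/2$. The hard objective depends on $T$ but not on the sampled subspace, and its initial model is asymptotically optimal. The filter creates two noise temperatures, and the objective uses their difference to move the model uphill.

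## INTRODUCTION

Private optimizers often pass each noisy gradient through a fixed linear filter. This costs no privacy and reduces the noise energy. A recent example is LSSCA (Anonymous, 2026), which equips DP-SCAFFOLD (Karimireddy et al., 2020; Noble et al., 2022) with the filter

$$P_q=UU^\top+q(I-UU^\top).$$

Here $U\in\mathbb R^{d\times r}$ is a random orthonormal basis drawn independently of the data. The LSSCA analysis gives an $O(T^{-1/2})$ stationarity rate whose direct noise term scales with $\operatorname{tr}P_q^2=r+q^2(d-r)$.

**Motivation: A Small Gradient Does Not Protect the Loss.** Fine-tuning starts from a good model, and a minimal requirement is that it should not end at a worse one. The LSSCA analysis allows the loss to rise by a constant proportional to $\operatorname{tr}P_q^2$. That constant falls as $q$ decreases, which suggests that filtering makes training safer.

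*How much of this increase is real, and does a random filter reduce it?*

**Our Idea: The Filter Is a Heat Engine.** Along an eigenvector with eigenvalue $p$, a filter multiplies the drift by $p$ and the noise variance by $p^2$. Their ratio acts as a temperature, so the reference subspace is hotter than its complement by a factor $1/q$. At one temperature, noise can raise the loss only by spreading out the iterate, which has a logarithmic effect. At two temperatures, a rippled objective can turn the flow of heat into steady uphill motion.

**Our Contributions.** All results assume smoothness, inactive clipping, full participation, and exact local gradients. They use the fixed-noise stepsize schedule of the LSSCA theorem, with $T\to\infty$ and the other parameters fixed.

- **An improved upper bound.** For any positive definite filter $P\preceq I$, we replace $\operatorname{tr}P^2$ by $\operatorname{tr}P^2-(\operatorname{tr}P^{3/2})^2/\operatorname{tr}P$. This quantity vanishes exactly for scalar filters.
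- **A lower bound for every non-scalar filter.** An explicit horizon-dependent objective attains the upper bound within a universal constant times the condition number of $P$.
- **Randomizing the subspace does not help asymptotically.** For $P_q$, the same lower bound holds for objectives fixed before $U$ is drawn, under any distribution of $U$. The objective makes the iterate record the filter in its own position, and then routes it to a suitable ripple.

## RELATED WORK

The standard descent argument (Ghadimi & Lan, 2013) charges each step for its entire noise energy. Anonymous (2026) uses this argument for subspace filtering. Laplacian smoothing (Liang et al., 2024) is another fixed filter designed to lower that energy. Lower bounds for non-convex SGD, such as those of Drori & Shamir (2020), concern gradient norms. Ziyin et al. (2021) show that position-dependent minibatch noise can drive SGD to a local maximum, and Chaudhari & Soatto (2018) observe that anisotropic noise produces circulating currents.

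The underlying physical effect is classical. Extracting work from two temperatures is the principle of Feynman's ratchet (Feynman et al., 1963), with Langevin models due to Sekimoto (1997) and Magnasco & Stolovitzky (1998). Our upper bound has the square-root temperature dependence found by Curzon & Ahlborn (1975) for macroscopic engines. The closest two-sided power bounds that we know are those of Fu et al. (2020), for externally cycled potentials with bounded mean-square gradient. Movilla Miangolarra et al. (2021) extract work from anisotropic noise using time-varying quadratic potentials.

We also borrow several tools: free-energy dissipation (Jordan et al., 1998), comparison with a reversed process (Seifert, 2012), continuous interpolation of the iterates (Vempala & Wibisono, 2019), and periodic correctors (Bensoussan et al., 1978).

**Summary and Gap.** To our knowledge, these works do not determine the worst-case loss increase over static smooth objectives. They also do not construct an objective that approaches this worst case without knowing which directions are hot.

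## FILTERED PRIVATE FEDERATED LEARNING

There are $N$ clients, with objective $f=N^{-1}\sum_i f_i$ and initial model $x^0=0$. A *filter* is a symmetric matrix $P$ with eigenvalues $1\ge p_1\ge\dots\ge p_d>0$.

**Assumption 1 (Smoothness and inactive clipping).** Each $\nabla f_i$ is $\beta$-Lipschitz. Every per-example gradient has norm at most the clipping threshold $C$.

**Assumption 2 (Privacy noise only).** All clients participate in every round, and each minibatch gradient equals $\nabla f_i$.

Controls start at zero. In round $t$, client $i$ sets $x_i^{t,0}=x^t$ and takes $K$ steps

$$x_i^{t,k+1}=x_i^{t,k}-\eta_lP\big(\nabla f_i(x_i^{t,k})+\xi_i^{t,k}-c_i^t+c^t\big),\qquad \xi_i^{t,k}\sim\mathcal N(0,\tau^2I), \tag{1}$$

with independent noise. The round ends with

$$c_i^{t+1}=c_i^t-c^t+\frac{x^t-x_i^{t,K}}{K\eta_l},\qquad c^{t+1}=\frac1N\sum_ic_i^{t+1},\qquad x^{t+1}=x^t+\frac{\eta_g}N\sum_i(x_i^{t,K}-x^t).$$

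The choice $P=P_q$ gives LSSCA, and $P=I$ gives DP-SCAFFOLD. For $N=K=1$, the recursion is filtered noisy gradient descent.

As in the LSSCA theorem, we fix $\eta_g\ge1$ and $h>0$, and set $\eta_l=h/(K\eta_g\sqrt T)$. The natural unit of loss is

$$\Gamma=\frac{\beta h^2\tau^2}{2KN}.$$

For $h\le1/(8\beta)$, Equation 43 of Anonymous (2026) gives

$$\mathbb Ef(x^T)-f(x^0)\le4\Gamma\operatorname{tr}P_q^2+O(T^{-1/2}). \tag{2}$$

**Spectral quantities.** With $i'=d+1-i$, define

$$\Phi(P)=\min_{a>0}\sum_ip_i(\sqrt{p_i}-\sqrt a)^2=\operatorname{tr}P^2-\frac{(\operatorname{tr}P^{3/2})^2}{\operatorname{tr}P},\qquad \Psi(P)=\sum_{i\le d/2}\frac{p_{i'}}{p_i}(p_i-p_{i'})^2.$$

Taking $a$ to be a median eigenvalue and using $p(\sqrt p-\sqrt a)^2\le(p-a)^2$ gives $\Phi(P)\le(p_1/p_d)\Psi(P)$.

## FINAL-LOSS ANALYSIS

Constants hidden in $O(\cdot)$ may depend on $\beta,C,\tau,h,K,N,d,p_d$. The constant $c>0$ is universal. Proofs are in the appendix.

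**Theorem 1 (Upper bound).** *Under Assumptions 1–2, for every filter $P$ and uniformly over the objectives,*

$$\mathbb Ef(x^T)-f(x^0)\le\Gamma\,\Phi(P)+O(T^{-1/4}).$$

*If $P$ is a multiple of the identity, the right side can be replaced by $O(T^{-1/2}\log T)$.*

Call $f$ *admissible* if it is $C^\infty$, bounded below, and satisfies $\|\nabla^2f\|\le\beta$ and $\|\nabla f\|\le C$. In the lower bounds, all clients participate and every record has the same admissible loss. Assumptions 1–2 then hold for every batch size, as do the assumptions that the LSSCA theorem places on the losses.

**Theorem 2 (Lower bound for a given filter).** *Fix a filter $P$ that is not a multiple of the identity. For all large $T$, there is a coercive admissible $f_T$ with $f_T(x^0)-\inf f_T=O(T^{-1/2})$ such that*

$$\Pr\big[f_T(x^T)-f_T(x^0)\ge c\,\Gamma\,\Psi(P)\big]\ge1-O(T^{-1/4}).$$

**Theorem 3 (Lower bound for a random subspace).** *Fix $q\in(0,1)$, $1\le r<d$, and any distribution of $U$, which is drawn independently of the noise. There are admissible objectives $f_T$, not depending on the draw, such that $f_T(x^0)-\inf f_T\to0$ and*

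$$\Pr\big[f_T(x^T)-f_T(x^0)\ge c\,\Gamma\,q(1-q)^2\min\{r,d-r\}\big]\to1\qquad(T\to\infty).$$

*The probability is over $U$ and the noise.*

Theorem 3 covers both the uniform and the blockwise bases of LSSCA. Let $\mathcal R_T$ be the supremum of $\mathbb E[f(x^T)-f(x^0)]$ over instances that satisfy Assumptions 1–2 and are chosen before $U$. Since the initial gap in Theorem 3 vanishes, Theorems 1 and 3 give

$$c\,q(1-q)^2\min\{r,d-r\}\le\liminf_{T\to\infty}\frac{\mathcal R_T}\Gamma\le\limsup_{T\to\infty}\frac{\mathcal R_T}\Gamma\le(1-\sqrt q)^2\frac{qr(d-r)}{r+q(d-r)}. \tag{3}$$

The two ends are within a universal constant if $q\ge1/2$ or $r\ge d/2$. They are always within a universal multiple of $1/q$.

**Effect of subspace filtering.** For $q=1/2$ and total rank $r=32$, the right side of (3) is below $2.75$ in every dimension. The corresponding coefficient in (2) exceeds $d$. Thus most of (2) can be removed, but what remains is caused by the filter. On the objectives of Theorem 2, the unfiltered method with any fixed $h$ has expected excess loss $O(T^{-1/2}\log T)$. Filtering multiplies this by $\Omega(\sqrt T/\log T)$.

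The hard objectives have uniformly vanishing gradients. For large $T$ they therefore satisfy, at every point, the LSSCA criterion

$$\|(I-UU^\top)\nabla f\|^2<\tfrac{1+q}{1-q}\tau^2(d-r)$$

for a lower mean-squared error. The filter improves every gradient estimate and still worsens the final model. Equalizing the temperatures removes the effect.

**Corollary 1 (Repair by additional noise).** *Under Assumptions 1–2, add an independent $\mathcal N(0,\tau^2(P^{-1}-I))$ vector to each noisy gradient before filtering. This post-processing gives $\mathbb Ef(x^T)-f(x^0)\le O(T^{-1/2}\log T)$.*

## CONCLUSION

Under Assumptions 1–2 and the LSSCA stepsize schedule, the asymptotic worst-case loss increase is governed by the spread of the filter's spectrum. It is zero for scalar filters and positive for all others. For subspace filters with $q\ge1/2$ or $r\ge d/2$, its order is the same whether the subspace is known or random. The exact order when both $q$ and $r/d$ are small remains open.

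## APPENDIX A: THE UPPER BOUND

### Notation and an Auxiliary Lemma

Set

$$\gamma=\eta_l\eta_g,\qquad\theta=\frac{\gamma\tau^2}{2N},\qquad u_*=\gamma KT=h\sqrt T.$$

Both $\gamma$ and $\theta$ have order $T^{-1/2}$, and $\beta\theta u_*=\Gamma$.

**Lemma 1 (Averaged trajectory).** *There is a process with $\bar x_0=0$, $\bar x_{KT}=x^T$, and*

$$\bar x_{n+1}=\bar x_n-\gamma P(\bar g_n+\bar\xi_n).$$

*Here $\bar g_n$ is determined by the past, and $\bar\xi_n\sim\mathcal N(0,\tau^2I/N)$ is independent of the past. Uniformly in $n$, we have $\|\bar g_n\|\le C$ and $\|\bar g_n-\nabla f(\bar x_n)\|_{L^2}=O(T^{-1/2})$.*

*Proof.* For $n=tK+k$, put

$$\bar x_n=x^t+\frac{\eta_g}N\sum_i(x_i^{t,k}-x^t),\qquad\bar g_n=\frac1N\sum_i\nabla f_i(x_i^{t,k}).$$

The centered controls $\tilde c_i^t=c_i^t-c^t$ sum to zero, so averaging (1) gives the recursion.

Let $m_i^t$ be the mean noisy gradient of client $i$ in round $t$, and let $m^t$ be its average over clients. Then

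$$\tilde c_i^{t+1}=(I-P)\tilde c_i^t+P(m_i^t-m^t).$$

Every noisy gradient has $L^2$ norm at most $C+\tau\sqrt d$. Hence $\|\tilde c_i^t\|_{L^2}\le2(C+\tau\sqrt d)/p_d$. Both $x_i^{t,k}$ and $\bar x_n$ are therefore within $O(T^{-1/2})$ of $x^t$ in $L^2$. Smoothness gives the last claim. □

### Proof of Theorem 1

**Interpolation.** Fill in the Gaussian increments with independent Brownian bridges. This gives a process with $Z_{n\gamma}=\bar x_n$ and

$$dZ_u=-P\bar g_u\,du+\sqrt{2\theta}\,P\,dB_u,$$

where $\bar g_u=\bar g_n$ on $[n\gamma,(n+1)\gamma)$. Put $g_u=\nabla f(Z_u)$ and $e_u=\bar g_u-g_u$. Within one step, $Z$ moves by $O(\gamma)$ in $L^2$. Thus

$$\delta:=\sup_u\|e_u\|_{L^2}=O(T^{-1/2}).$$

Keeping $Z$ fixed, we may mollify $f$. This preserves the derivative bounds and changes $f$ and $\nabla f$ uniformly by arbitrarily small amounts. We therefore assume $f\in C^2$ and write $H_u=\nabla^2f(Z_u)$.

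**Energy.** Itô's formula gives

$$\frac d{du}\mathbb Ef(Z_u)=\mathbb E\big[-g_u^\top P(g_u+e_u)+\theta\operatorname{tr}(P^2H_u)\big]\le-\tfrac12\mathbb E\,g_u^\top Pg_u+\tfrac12\delta^2+\beta\theta d. \tag{4}$$

In particular, the first step raises the expected loss by at most $O(1/T)$. Let $\Delta=\mathbb Ef(x^T)-f(x^0)$. We may assume $\Delta\ge0$, in which case (4) implies

$$\int_0^{u_*}\mathbb E\,g_u^\top Pg_u\,du\le u_*(\delta^2+2\beta\theta d). \tag{5}$$

**Entropy.** Write $\operatorname{Ent}$ for differential entropy. All entropies below are finite, because the variables have finite variance and an independent nondegenerate Gaussian summand.

Take an interval $[u,u+\epsilon]$ inside one step, with $u\ge\gamma$, and put $\Sigma=2\theta\epsilon P^2$. Conditioning additionally on $\bar g_u$ gives

$$\operatorname{Ent}(Z_{u+\epsilon}\mid Z_u)\ge\tfrac12\log\det(2\pi\Sigma)+\tfrac d2.$$

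Fix a matrix $D$. Entropy is at most cross-entropy with $\mathcal N(Z_{u+\epsilon}-\epsilon PDg_{u+\epsilon},\Sigma)$, so

$$\operatorname{Ent}(Z_u\mid Z_{u+\epsilon})\le\tfrac12\log\det(2\pi\Sigma)+\frac{\mathbb E\|\sqrt{2\theta}(B_{u+\epsilon}-B_u)-\epsilon(\bar g_u+Dg_{u+\epsilon})\|^2}{4\theta\epsilon}.$$

The Brownian increment is independent of $(Z_u,\bar g_u)$. Gaussian integration by parts gives

$$\mathbb E\big[(B_{u+\epsilon}-B_u)^\top Dg_{u+\epsilon}\big]=\epsilon\sqrt{2\theta}\,\mathbb E\operatorname{tr}(DH_{u+\epsilon}P).$$

The difference of the two conditional entropies equals $\operatorname{Ent}(Z_{u+\epsilon})-\operatorname{Ent}(Z_u)$. Expand the square, sum over a partition of $[\gamma,u_*]$, and let its mesh tend to zero. By bounded convergence,

$$\operatorname{Ent}(Z_{u_*})-\operatorname{Ent}(Z_\gamma)\ge\int_\gamma^{u_*}\mathbb E\Big[\operatorname{tr}(DH_uP)-\frac{\|e_u+(I+D)g_u\|^2}{4\theta}\Big]du. \tag{6}$$

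The variable $P^{-1}Z_\gamma$ is Gaussian with covariance $2\theta\gamma I$. Also, $\mathbb E\|P^{-1}Z_{u_*}\|^2\le2C^2u_*^2+4\theta u_*d$. Since Gaussians maximize entropy at a given second moment, the left side of (6) is at most

$$\frac d2\log\Big(2KT+\frac{2NC^2K^2T^2}{d\tau^2}\Big)=O(\log T). \tag{7}$$

**Combining the estimates.** Let $a\in(0,1]$ attain the minimum defining $\Phi(P)$. Choose

$$D=2\sqrt{P/a}-I,\qquad E=P-\sqrt{aP}.$$

Then $P^2-aPD=E^2$ and $\operatorname{tr}E^2=\Phi(P)$. Integrate the equality in (4) over $[\gamma,u_*]$ and subtract $a\theta$ times (6). The terms $g_u^\top Pg_u$ cancel. With (7), this leaves

$$\Delta\le\int_\gamma^{u_*}\mathbb E\Big[\theta\operatorname{tr}(E^2H_u)-e_u^\top Eg_u+\frac a4\|e_u\|^2\Big]du+O(\theta\log T).$$

Now use $H_u\preceq\beta I$, Cauchy–Schwarz, and (5):

$$\Delta\le\Gamma\Phi(P)+\|\sqrt P-\sqrt aI\|\,u_*\delta\sqrt{\delta^2+2\beta\theta d}+\tfrac14u_*\delta^2+O(\theta\log T).$$

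The second term is $O(T^{-1/4})$ and vanishes for scalar $P$. The last two terms are $O(T^{-1/2}\log T)$. □

**Proof of Corollary 1.** Lemma 1 holds with noise covariance $\tau^2P^{-1}/N$, by the same proof. The process $P^{-1/2}\bar x_n$ then satisfies the original conclusion of that lemma, with filter $I$ and the $\beta$-smooth objective $f(P^{1/2}\cdot)$. The proof of Theorem 1 used nothing else about the algorithm. □

## APPENDIX B: THE LOWER BOUND FOR A GIVEN FILTER

### Auxiliary Lemmas

For $q\in(0,1]$, define on $\mathbb R^2$

$$W(y)=\cos(y_1-y_2)+\cos(4y_1+4y_2)+\sin(5y_1+3y_2),$$

$$\Delta_q=\partial_1^2+q\partial_2^2,\qquad\mathcal D=\nabla W\cdot\nabla,\qquad\lambda(q)=\frac{8(1-q)}{(1+q)^2(25+9q)}\ge\frac{1-q}{17}.$$

Differential operators act componentwise on vector-valued maps.

**Lemma 2 (Planar ratchet).** *There are universal $\alpha_0,C_0>0$ with the following property. For $q\in(0,1]$ and $\alpha\in(0,\alpha_0]$, there is a periodic map $\chi_q:\mathbb R^2\to\mathbb R^2$ with $\|\chi_q\|_{C^3}\le C_0\alpha$ such that, everywhere,*

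$$\big\|(\Delta_q-\alpha\mathcal D)(y+\chi_q)-\alpha^3\lambda(q)(5,3)\big\|\le C_0\alpha^4(1-q).$$

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]^2$, and put $|k|_q^2=k_1^2+qk_2^2$. Let $\Delta_q^{-1}$ annihilate constants and multiply frequency $k\ne0$ by $-1/|k|_q^2$. Define

$$\phi_0(y)=y,\qquad\phi_j=\Delta_q^{-1}\mathcal D\phi_{j-1},\qquad w_j=-\langle\mathcal D\phi_{j-1}\rangle.$$

Since $\Delta_q\phi_j=\mathcal D\phi_{j-1}+w_j$,

$$(\Delta_q-\alpha\mathcal D)\sum_{j=0}^n\alpha^j\phi_j=\sum_{j=1}^n\alpha^jw_j-\alpha^{n+1}\mathcal D\phi_n. \tag{8}$$

*The leading coefficient.* We have $w_1=-\langle\nabla W\rangle=0$. Also $w_2=\langle(\Delta_1W)\,\Delta_q^{-1}\nabla W\rangle=0$, because opposite frequencies cancel. Integration by parts gives

$$w_3=\big\langle(\Delta_q^{-1}\Delta_1W)\,\mathcal D\phi_1\big\rangle.$$

The zero-sum triples of frequencies of $W$ are the orderings of

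$$k^1=(-1,1),\qquad k^2=(-4,-4),\qquad k^3=(5,3),$$

and their negatives. The products of their Fourier coefficients are $1/(8\mathrm i)$ and $-1/(8\mathrm i)$, respectively. Summing over the six orderings $(k,l,m)$ of $(k^1,k^2,k^3)$,

$$w_3=\frac14\sum_{(k,l,m)}\frac{\|k\|^2}{|k|_q^2}\,\frac{l\cdot m}{|m|_q^2}\,m.$$

Substituting $k^1\cdot k^2=0$, $k^1\cdot k^3=-2$, and $k^2\cdot k^3=-32$ gives

$$w_3=\frac1{2(1+q)}\Big(\frac2{1+q}-\frac{34}{25+9q}\Big)k^3=\lambda(q)(5,3).$$

*The case $q\le1/2$.* Take $\chi_q=\sum_{j=1}^3\alpha^j\phi_j$. Every frequency that occurs has the form $ik^1+jk^2$ with $|i|,|j|\le3$. Its first coordinate $-(i+4j)$ vanishes only when $i=j=0$. All multipliers are therefore bounded independently of $q$, and (8) proves the claim.

*The case $q\ge1/2$.* On mean-zero periodic maps, use the norm $\sum_{k\ne0}\|k\|^3\|\hat\phi(k)\|$, which controls the $C^3$ norm. In this norm, $\phi_1$ and the operator $\Delta_q^{-1}\mathcal D$ are bounded and Lipschitz in $q\in[1/2,1]$. This holds because $\mathcal D$ costs one derivative and shifts frequencies by a bounded amount, while $\Delta_q^{-1}$ gains two derivatives.

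Hence, for a universal $C_1$, the norm of $\phi_j$ is at most $C_1^j$, and

$$\|w_j(q)-w_j(1)\|\le C_1^j(1-q).$$

For small $\alpha$, take $\chi_q=\sum_{j\ge1}\alpha^j\phi_j$. By (8), $(\Delta_q-\alpha\mathcal D)(y+\chi_q)$ equals the constant $\sum_j\alpha^jw_j(q)$.

At $q=1$, we have $e^{-\alpha W}(\Delta_1-\alpha\mathcal D)\phi=\operatorname{div}(e^{-\alpha W}\nabla\phi)$. This has mean zero when $\nabla\phi$ is periodic. The constant therefore vanishes for all small $\alpha$, so every $w_j(1)$ is zero. The terms with $j\ge4$ then sum to at most a universal multiple of $\alpha^4(1-q)$. □

For a potential $F$, write

$$\mathcal L_{P,F}=\operatorname{tr}(P^2\nabla^2)-(P\nabla F)\cdot\nabla.$$

**Lemma 3 (Ripple adapted to a filter).** *There is a universal $\alpha>0$ such that the following holds for every filter $P$ and ordered orthonormal eigenbasis $v_1,\dots,v_d$. Put $q_i=p_{i'}/p_i$ and*

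$$w=\alpha^3\sum_{i\le d/2}\sqrt{p_ip_{i'}}\,\lambda(q_i)(5v_i+3v_{i'}).$$

*Then $\|w\|^2\ge\frac2{17}\alpha^6\Psi(P)$. There is a smooth bounded $V$ with bounded gradient and $\|\nabla^2V\|\le1/2$. There is also a map $\phi$, with $\phi(x)-P^{-1/2}x$ bounded in $C^3$, such that for every differentiable $G$,*

$$\big\|\mathcal L_{P,V+G}\,\phi-(w-P^{1/2}\nabla G)\big\|\le\tfrac1{100}\big(\|w\|+\|P^{1/2}\nabla G\|\big). \tag{9}$$

*Proof.* The bound on $\|w\|$ follows from $\lambda(q_i)\ge(1-q_i)/17$. Write $Y=P^{-1/2}x$ in the eigenbasis, and set

$$y^i=\sqrt{q_i}\,(Y_i,Y_{i'}),\qquad V=\alpha\sum_{i\le d/2}p_iW(y^i).$$

The map $x\mapsto y^i$ has norm $p_i^{-1/2}$, and different summands depend on orthogonal planes. Thus $\|\nabla^2V\|\le\alpha\sup\|\nabla^2W\|\le68\alpha$.

Let the $(i,i')$ components of $\phi$ be $q_i^{-1/2}(y^i+\chi_{q_i}(y^i))$. If $d$ is odd, let its middle component be that of $Y$. On functions of $y^i$, the operator $\mathcal L_{P,V}$ acts as $p_{i'}(\Delta_{q_i}-\alpha\mathcal D)$. Applying Lemma 2 in each plane gives

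$$\|\mathcal L_{P,V}\phi-w\|\le17C_0\alpha\|w\|.$$

Adding $G$ contributes $-(\partial\phi/\partial Y)P^{1/2}\nabla G$. The matrix $\partial\phi/\partial Y-I$ is block diagonal, with norm at most a universal multiple of $\alpha$. A sufficiently small universal $\alpha$ gives all the claims. □

**Rescaling.** Let $F$ be smooth and bounded below, with $\|\nabla^2F\|\le1$ and with $\|\nabla F\|$ bounded independently of $T$. Then

$$f(x)=\theta F\big(\sqrt{\beta/\theta}\,x\big) \tag{10}$$

is admissible for large $T$, since $\|\nabla f\|=O(T^{-1/4})$. Put

$$X_n=\sqrt{\beta/\theta}\,\bar x_n,\qquad\epsilon=\beta\gamma,\qquad L=\epsilon KT=\beta h\sqrt T.$$

Note that $\theta L=\Gamma$.

**Lemma 4 (Discrete generator estimate).** *For every fixed $C^3$ map $\phi$ whose first three derivatives are bounded,*

$$\mathbb E\max_{n\le KT}\Big\|\phi(X_n)-\phi(0)-\epsilon\sum_{k<n}\mathcal L_{P,F}\phi(X_k)\Big\|=O(T^{1/4}).$$

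*The constant also depends on $\phi$ and on the gradient bound for $F$.*

*Proof.* By Lemma 1,

$$X_{n+1}=X_n-\epsilon P(\nabla F(X_n)+e_n)+\sqrt{2\epsilon}\,P\mathsf Z_n,$$

where $\mathsf Z_n$ is a fresh standard Gaussian and $\|e_n\|_{L^2}=O(T^{-1/4})$. Since $\phi$ is Lipschitz, deleting $e_n$ from each increment of $\phi$ costs $O(LT^{-1/4})$ in total expectation.

Expand the remaining increments to second order. Each equals $\epsilon\mathcal L_{P,F}\phi(X_n)$, plus a martingale difference of variance $O(\epsilon)$, plus a remainder of expected norm $O(\epsilon^{3/2})$. The remainders sum to $O(L\sqrt\epsilon)$. Doob's inequality bounds the martingale contribution by $O(\sqrt L)$. All three errors are $O(T^{1/4})$. □

### Proof of Theorem 2

Take $V,w,\phi$ from Lemma 3. Since $p_1>p_d$, we have $w\ne0$. Use (10) with

$$F=V+G,\qquad G(x)=\frac{\|w\|}2\sqrt{\|w\|^2/p_d^2+\|P^{-1/2}x\|^2}.$$

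Then $\|\nabla^2G\|\le1/2$ and $\|P^{1/2}\nabla G\|\le\|w\|/2$. The objective is coercive, and

$$f(0)-\inf f\le2\theta\sup|V|=O(T^{-1/2}).$$

By (9), the component of $\mathcal L_{P,F}\phi$ along $w$ is everywhere at least $0.485\|w\|$. The map $\phi(x)-P^{-1/2}x$ is bounded. Lemma 4 and Markov's inequality therefore give

$$\|P^{-1/2}X_{KT}\|\ge0.45\|w\|L$$

with probability $1-O(T^{-1/4})$. On this event, $F(X_{KT})-F(0)\ge\|w\|^2L/5$ for large $T$. Multiplying by $\theta$ gives an increase of at least $\Gamma\|w\|^2/5\ge c\Gamma\Psi(P)$. □

## APPENDIX C: THE LOWER BOUND FOR A RANDOM SUBSPACE

Throughout this appendix, $P=P_q$ is random. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbf e_0$ be the unit vector in the $s$ direction. We first construct a landscape whose filtered gradient flow records $P$.

### Auxiliary Lemmas

Let $Z$ be a random point of a Euclidean space or a flat torus. Say that $Z$ *$\delta$-encodes* a random matrix $\Theta$ if some continuous map $\mathsf D$ satisfies

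$$\Pr[\|\mathsf D(Z)-\Theta\|<\delta]>1-\delta.$$

**Lemma 5 (Labeled balls).** *Suppose that $Z$ $\delta$-encodes $\Theta$. There are finitely many disjoint closed balls $\mathcal B_j$, with radii below any prescribed bound, and values $\Theta_j$ in the range of $\Theta$, with the following property. With probability greater than $1-\delta$, some $j$ satisfies $Z\in\mathcal B_j$ and $\|\Theta-\Theta_j\|<3\delta$.*

*Proof.* We use Vitali's covering theorem for Radon measures (Mattila, 1995, Theorem 2.8). It states that if a family of closed Euclidean balls contains arbitrarily small balls centered at each point of a set, then a countable disjoint subfamily covers almost all of that set. On a torus, apply it inside a fundamental cube whose boundary has measure zero.

Take the measure to be the law of $Z$, and use small balls on which $\mathsf D$ oscillates by less than $\delta$. Finitely many of the resulting balls retain probability greater than $1-\delta$ of the decoding event. Discard any ball that misses this event. For each remaining ball, let $\Theta_j$ be the value of $\Theta$ at one outcome of the event with $Z\in\mathcal B_j$. The triangle inequality finishes the proof. □

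**Lemma 6 (Recording with a time-dependent potential).** *Let $Q$ be random in a compact set of positive definite $k\times k$ matrices. Let $z(0)$ be independent of $Q$ and uniform on $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. For every $\delta>0$, there is a smooth $g$, compactly supported in $(0,1)\times\mathbb T^k$, such that the endpoint $z(1)$ of*

$$dz/d\sigma=-Q\nabla_zg(\sigma,z)$$

*$\delta$-encodes $Q$.*

*Proof.* Multiplying a potential by a nonnegative bump in $\sigma$ of integral one runs its flow for unit time. Using bumps with disjoint supports, we can run any finite list of potentials in order.

Suppose that the current point $\delta$-encodes the first $i-1$ columns of $Q$. This is vacuous for $i=1$. Take the balls of Lemma 5, with centers $o_j$ and labels $\Theta_j$. Run a smooth potential equal to $\frac\Lambda2\|z-o_j\|^2$ on each $\mathcal B_j$. Then run one equal to $-\mu(z-o_j)_i$ on each $\mathcal B_j$.

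Choose $\mu>0$ small and then $\Lambda$ large. A trajectory starting at $z\in\mathcal B_j$ stays in that ball and ends at

$$z^+=o_j+e^{-\Lambda Q}(z-o_j)+\mu Q\mathbf e_i,$$

where the middle term has norm less than $\mu\delta$. On $\mathcal B_j$, decode by $z^+\mapsto(\Theta_j,(z^+-o_j)/\mu)$, and extend this map continuously. The new point $4\delta$-encodes the first $i$ columns. There are $k$ stages and the initial $\delta$ is arbitrary, so the claim follows. □

**Lemma 7 (Recording with a static potential).** *For every $\delta>0$, there is a smooth $J_0$, equal to $-s$ outside a compact subset of $\{0<s<1\}$, with the following property. The solution of $\dot x=-P\nabla J_0(x)$ from $0$ has $\dot s\ge q/2$, and its $y$ coordinate at $s=1$ $\delta$-encodes $P$.*

*Proof.* Write

$$P=P_{00}\begin{pmatrix}1&b^\top\\b&Q+bb^\top\end{pmatrix}.$$

Here $P_{00}\ge q$, $\|b\|\le1/q$, and $Q$ lies in a compact set of positive definite matrices. Since $\|P\|=1$, the filter is a continuous function of $(b,Q)$. It suffices to encode this pair to arbitrary accuracy.

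Take $g$ from Lemma 6 for the law of $Q$. For small $\varepsilon>0$ and a shift $z_*$, define

$$J_0=-s+\varepsilon^3g(\sigma,z),\qquad\sigma=1+\frac{s-1}\varepsilon,\qquad z=z_*+\frac{\bar y}{\varepsilon^2},\qquad\bar y=\frac ys.$$

The perturbation is understood to be zero outside $1-\varepsilon<s<1$. Cut it off smoothly beyond $\|y\|=2/q$.

Until $s=1-\varepsilon$, the trajectory has $\bar y=b$. It enters the slab at $z_0=z_*+b/\varepsilon^2$. In the slab, the matrix $\mathsf A=(-\bar y\ \ I)$ satisfies

$$\nabla J_0=-(1-\varepsilon^2\partial_\sigma g)\mathbf e_0+\frac\varepsilon s\mathsf A^\top\nabla_zg,\qquad\dot z=\frac{\mathsf A\dot x}{\varepsilon^2s},$$

$$\mathsf AP\mathbf e_0=P_{00}(b-\bar y),\qquad\mathsf AP\mathsf A^\top=P_{00}\big(Q+(b-\bar y)(b-\bar y)^\top\big).$$

Also $b-\bar y=\varepsilon^2(z_0-z)$. As long as $\|z-z_0\|\le1+\sup\|Q\nabla_zg\|$, these identities give

$$\dot s=P_{00}+O(\varepsilon),\qquad\frac{dz}{d\sigma}=\frac{\varepsilon\dot z}{\dot s}=-Q\nabla_zg+O(\varepsilon),$$

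uniformly in $P$ and $z_*$. For small $\varepsilon$, the second equation keeps $z-z_0$ within the stated bound. The cutoff is therefore never reached. By Grönwall's inequality, $z(1)$ is within $O(\varepsilon)$ of the endpoint in Lemma 6 started from $z_0$.

If $z_*$ is uniform on the torus, then $z_0$ is uniform and independent of $P$. Fix a shift whose decoding probability is at least the average. At $s=1$, we have $y=b+O(\varepsilon^2)$, and $z=z_*+y/\varepsilon^2$ is a continuous function of $y$. The decoder on the torus is uniformly continuous. Thus $y$ encodes $(b,Q)$ to any prescribed accuracy, provided we first choose $g$ accurate enough and then $\varepsilon$ small enough. □

### Proof of Theorem 3

Fix a small $\delta>0$. Lemmas 7 and 5 give $J_0$, disjoint balls $\mathcal B_j\subset\mathbb R^{d-1}$ with centers $o_j$ and radii at most $q/8$, and subspace filters $P_j$, for $j\ge1$. With probability greater than $1-\delta$, the flow reaches $s=1$ in a ball $\mathcal B_j$ with $\|P-P_j\|<3\delta$. Call such a draw of $P$ *good*.

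**Step 1: orienting the ripples.** Put $n_j=P_j^{-1/2}\mathbf e_0/\|P_j^{-1/2}\mathbf e_0\|$. For $P_j$, the vector $w$ of Lemma 3 is a positive multiple of $\sum_{i\le m}(5v_i+3v_{i'})$, where $m=\min\{r,d-r\}$.

Choose the eigenbasis so that $\sum_{i\le m}v_i$ and $\sum_{i\le m}v_{i'}$ point along the projections of $n_j$ onto the two eigenspaces. If a projection is zero, any choice will do. The norms of these projections sum to at least one. The resulting $V_j,w_j,\phi_j$ therefore satisfy

$$n_j\cdot w_j\ge\tfrac3{\sqrt{34}}\nu\ge\tfrac12\nu,\qquad\nu:=\|w_j\|.$$

These objects are orthogonal images of one another, so $\nu$ and all derivative bounds are independent of $j$ and $\delta$. Put $\ell_j=\nu\|P_j^{-1/2}\mathbf e_0\|/4$. Choose $A$, depending only on $d,r,q$, with $\ell_j\le A$ and $\sup\|\nabla V_j\|\le A$.

**Step 2: attaching a channel to each ball.** Let $d_j(y)=\operatorname{dist}(y,\mathcal B_j)$. Choose $0<\rho\le q/40$ so that the sets $\{d_j\le5\rho\}$ are disjoint. Put $s_1=1+q\rho$. Choose the following smooth functions.

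- The *floor* $H_j(s)$ equals $-2As$ for $s\le5$. It satisfies $-2A\le H_j'\le\ell_j$ everywhere and $H_j'=\ell_j$ for $s\ge6$. Define $H_0$ likewise, with $\ell_0=0$.
- The *wall* $G_j(y)$ is a nondecreasing function of $\|y-o_j\|$ that vanishes for $d_j\le\rho$. Its radial slope is at most $4A/q$, with equality for $2\rho\le d_j\le3\rho$.
- The switch $\omega(s)\in[0,1]$ is zero for $s\le1$ and one for $s\ge s_1$.
- The cutoff $\psi_j(y)\in[0,1]$ is one for $d_j\le4\rho$ and zero for $d_j\ge5\rho$.
- The cutoff $\zeta_j(s,y)\in[0,1]$ has bounded derivatives. It vanishes unless $s\ge2$ and $d_j\le4\rho$. It equals one when $s\ge3$ and $d_j\le3\rho$.

Set $J=2AJ_0$ for $s\le1$. For $s\ge1$, set

$$J=H_0(s)+\sum_j\psi_j(y)\big[H_j(s)-H_0(s)+\omega(s)G_j(y)\big].$$

This function is smooth and bounded below, with $J(0)=0$.

Fix a large constant $R$ and put $M=L/R$. Let $\tilde J$ be $J$ times a smooth compactly supported cutoff, valued in $[0,1]$ and equal to one on a large ball. We use (10) with

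$$F(X)=M\tilde J(X/M)+\sum_j\zeta_j(X/M)V_j(X).$$

For fixed $\delta$ and $R$, its gradient is bounded and $\|\nabla^2F\|\le1/2+O(1/M)$. Hence $f$ is admissible for large $T$, and it does not depend on the draw of $P$. Since $\theta M=\Gamma/R$,

$$f(0)-\inf f\le\Gamma\,|\inf J|/R+O(\theta). \tag{11}$$

**Step 3: limiting paths.** Fix a good $P$, with its index $j$. Apply Lemma 4 to the identity map and to $\phi_j$. With probability tending to one, both maximal errors are at most $T^{3/8}=o(M)$.

Take any sequence of realizations satisfying these bounds as $T\to\infty$, and consider the paths

$$u\mapsto X_{\lfloor uM/\epsilon\rfloor}/M,\qquad0\le u\le R.$$

They are within $o(1)$ of uniformly Lipschitz paths. By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to a Lipschitz path $x(u)$ with $x(0)=0$. The estimate for the identity map gives, almost everywhere,

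$$\dot x=-P(\nabla\tilde J(x)+\kappa),\qquad\|\kappa\|\le A,\qquad\kappa=0\ \text{ when }s<2. \tag{12}$$

Step 4 shows that solutions of (12) with $J$ in place of $\tilde J$ have bounded speed, uniformly over good $P$. Choose the cutoff ball so that none reaches its boundary by time $R$. We may then write $J$ for $\tilde J$.

On the open set $\mathcal C_j=\{s>3,\ d_j<3\rho\}$, we have $\zeta_j=1$ and $\|\nabla J\|\le2A+4A/q$. Replacing $P$ by $P_j$ in $\mathcal L_{P,F}\phi_j$ therefore costs at most $\delta$ times a constant depending only on $d,r,q$. Take $\delta$ small enough that this cost is at most $\nu/100$.

Since $\phi_j(X)-P_j^{-1/2}X$ is bounded, the estimate for $\phi_j$ and (9) pass to the limit. At almost every time spent in $\mathcal C_j$,

$$\big\|P_j^{-1/2}\dot x-(w_j-\Xi)\big\|\le\tfrac1{100}(2\nu+\|\Xi\|),\qquad\Xi:=P_j^{1/2}\nabla J(x). \tag{13}$$

**Step 4: entering and remaining in the channel.** Until it first reaches $s=2$, the path is an exact filtered gradient flow. It therefore reaches $s=1$ in $\mathcal B_j$. It then moves with $dy/ds=b$, and arrives at $s=s_1$ with $d_j\le\|b\|q\rho\le\rho$.

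In the region $s\ge s_1$, $d_j\le3\rho$, we have $J=H_j(s)+G_j(y)$. Two estimates hold there.

First, when $d_j\ge2\rho$, equation (12) and $qI\preceq P\preceq I$ bound the outward radial velocity by $-4A+3A<0$. Thus the path cannot pass $d_j=2\rho$ while $s\ge s_1$.

Second, the coordinate

$$\tilde s=\frac{\mathbf e_0^\top P^{-1}(s,\,y-o_j)}{\mathbf e_0^\top P^{-1}\mathbf e_0}$$

satisfies $|\tilde s-s|\le\|y-o_j\|/q\le1/4$. When $s\le5$, equation (12) gives $d\tilde s/du\ge qA$.

Before the path reaches $s=2$, the value of $J$ cannot increase. Since $J\ge-2As$ on this part of the channel, the path cannot fall below $s_1$. The two estimates then force it to reach $s=2$, where $\tilde s\ge7/4$.

Whenever $\tilde s\in[7/4,4]$, we have $s_1<s<5$, so $\tilde s$ is increasing. It therefore reaches $4$ and never falls below $4$ afterward. After a time bounded independently of $R$, the path remains in $\mathcal C_j$. Its speed is bounded throughout.

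**Step 5: climbing.** Define

$$\mathcal E(x)=2\nu\,n_j\cdot P_j^{-1/2}x-J(x).$$

Along the path, $d\mathcal E/du=(2\nu n_j-\Xi)\cdot P_j^{-1/2}\dot x$. In $\mathcal C_j$,

$$n_j\cdot\Xi=\frac{H_j'(s)}{\|P_j^{-1/2}\mathbf e_0\|}\le\frac\nu4.$$

Put $\varrho=\|\Xi\|/\nu$. Equation (13) and $n_j\cdot w_j\ge\nu/2$ give

$$\frac1{\nu^2}\frac{d\mathcal E}{du}\ge\frac12-\varrho+\varrho^2-\frac{(2+\varrho)^2}{100}=0.99\varrho^2-1.04\varrho+0.46\ge\frac16.$$

The channel has bounded cross-section. On it, $J=\ell_js+O(1)$ and $2\nu\,n_j\cdot P_j^{-1/2}x=8\ell_js+O(1)$. Hence $\mathcal E=7J+O(1)$, and

$$J(x(R))\ge\nu^2R/42-C_2,$$

with $C_2$ independent of $R$ and of the good draw.

This bound holds for every limiting path. Moreover,

$$f(x^T)-f(0)=\frac\Gamma R\,\tilde J(X_{KT}/M)+O(\theta).$$

For large fixed $R$ and each good $P$, it follows that

$$\Pr\big[f(x^T)-f(0)\ge\Gamma\nu^2/50\ \big|\ P\big]\to1.$$

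By bounded convergence, the unconditional probability has lower limit at least $1-\delta$.

Finally, choose $\delta_k\downarrow0$, and then choose $R_k$ large enough that the first term of (11) tends to zero. Use the $k$th construction with $k=k(T)\to\infty$ sufficiently slowly. The resulting objectives are admissible, their gradients and initial gaps tend to zero, and the success probability tends to one. Lemma 3 gives $\nu^2\ge\frac2{17}\alpha^6q(1-q)^2\min\{r,d-r\}$, which completes the proof. □

## APPENDIX D: SCOPE AND INTERPRETATION

**Order of limits.** The dimension is fixed while $T$ grows, and the remainder terms depend on it. The hard objectives depend on $T$ and on the hyperparameters. Theorem 3 gives no quantitative threshold for $T$, and the threshold may be very large. We make no claim that the effect occurs at the horizons of the LSSCA experiments.

**Other sources of noise.** Theorem 1 and Corollary 1 do not cover client sampling, minibatch variance, or active clipping. The lower bounds apply to any claimed guarantee whose hypotheses include Assumptions 1–2 as a special case.

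**Relation to stationarity.** The results are consistent with the LSSCA stationarity theorem. In the examples, the gradient stays uniformly small while the loss rises by a constant.
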